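# How Late Can Feedback Be? The Critical Delay of the Trapdoor Channel with Many Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the delay at which feedback stops being useful for the trapdoor channel with $M$ cells and a fixed number $K\ge2$ of colors, as $M\to\infty$. A ball stays in the box for about $M$ channel uses, but the critical delay is much shorter. Feedback with delay $d_M$ increases the capacity, that is, the maximal directed information rate, by a factor bounded away from one if and only if $d_M=O(M^{2/3})$. More precisely, if $d_M/M^{2/3}\to\delta\in[0,\infty]$, then $M^{2/3}$ times the capacity converges to a continuous function $\Gamma(\delta)$, and $\Gamma(\delta)>\Gamma(\infty)$ for every finite $\delta$. The main idea is that a rare burst of noise can mislead the receiver for longer than the delay. An encoder that reacts to such bursts improves on every nearly optimal input without feedback, so the optimal input need not be known.

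**Index Terms.** Causal conditioning, delayed feedback, directed information, finite state channels, grabbag channel, trapdoor channel.

## I. Introduction

In Blackwell's trapdoor channel [1], a colored ball is inserted into a box that already holds one ball, and one of the two is drawn at random. With two colors, the feedback capacity is $\log\frac{1+\sqrt5}{2}$, as shown by Permuter, Cuff, Van Roy and Weissman [2]. Huleihel, Sabag, Permuter and Kostina [3] showed that it falls to $\log\frac32$ when the feedback is delayed by two uses. This is already within three percent of the capacity without feedback.

Naiss and Permuter [4] extended the Blahut–Arimoto algorithm to the problem

$$\max_{p(x^n\|y^{n-d})}I(X^n\to Y^n),$$

where $d$ is the feedback delay. They used it in two separate experiments. One enlarges the box of the trapdoor channel to $M$ cells, and the other increases the delay on the Ising channel. In this paper we ask how these two parameters interact: *how late may the feedback of an $M$-cell box arrive and still be of use?*

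Let $\mathsf C(M,d)$ be the capacity with delay $d$, where $d=\infty$ means no feedback. For every fixed number $K\ge2$ of colors, we prove that

$$\liminf_{M\to\infty}\frac{\mathsf C(M,d_M)}{\mathsf C(M,\infty)}>1\quad\Longleftrightarrow\quad d_M=O(M^{2/3}).\tag{1}$$

We also prove that a delay of $o(M^{2/3})$ costs nothing to leading order, and that a continuous function of $d/M^{2/3}$ describes the transition.

The difficulty in (1) is the strict inequality. Neither capacity is known, and their normalized difference tends to zero as $d/M^{2/3}$ grows. Hence no fixed pair of numerical bounds can separate them. Our solution is to start from an arbitrary nearly optimal input without feedback and improve it. After a large burst of noise, the receiver's estimate of the contents of the box is far from the truth. The contents can change only at a bounded speed, so this error outlasts the delay, and the encoder gains by moving away from the estimate.

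The closest earlier work is that of Chen and Sakai [5], who call this model the grabbag channel. They proved that $\mathsf C(M,1)$ and $\mathsf C(M,\infty)$ are both of order $(K/M)^{2/3}$ for large $M$ and $2\le K\le M$. They trace the exponent to unpublished work of Berger and Zhang. Their bounds do not distinguish between delays, and they leave open whether $\mathsf C(M,1)/\mathsf C(M,\infty)\to1$ [5, Remark 2]. The case $d_M=1$ of (1) answers this in the negative for every fixed $K$.

Several of our tools come from elsewhere. The limiting channel is a filtered Gaussian channel with a bounded input, a class studied by Ozarow, Wyner and Ziv [6]. We reach it through Le Cam's comparison of experiments [7]. We describe the slow motion of the box by closed measures, as in Mañé's work [8]. Lemma 1 adapts the mixture argument of Alicki and Fannes [9]. The sparse perturbation in Lemma 11 is in the spirit of the square root law of covert communication [10].

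Section II gives the model and a continuity bound. Section III describes the function $\Gamma$, and Section IV shows that it is the limit of the normalized capacity. Section V proves the strict gain and deduces (1). Two technical proofs are given in the appendices.

## II. Preliminaries

### A. The channel and its directed information

The number of colors $K\ge2$ is fixed throughout, and

$$\tau=M^{2/3}.$$

Logarithms are natural, and $h_b$ is the binary entropy. We write $\Delta$ for the probability simplex in $\mathbb R^K$ and identify color $i$ with the unit vector $e_i$. Products, quotients and square roots of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm.

The state $S_{t-1}$ counts the colors of the $M-1$ balls in the box. After the input $X_t$ is inserted, the composition of the box is $P_t=(S_{t-1}+X_t)/M\in\Delta$. The output $Y_t$ is drawn according to $P_t$ and removed. Thus

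$$P_{t+1}=P_t+\frac{X_{t+1}-Y_t}{M}.\tag{2}$$

By capacity we mean the usual directed information expression [3], [4], [11], [12],

$$\mathsf C(M,d)=\limsup_{n\to\infty}\frac1n\max_{p(x^n\|y^{n-d})}I(X^n\to Y^n\mid S_0=s_0).$$

Our lower bounds also hold for the lower limit, and all our bounds hold for every $s_0$.

A *strategy* with delay $d$ specifies each $X_t$ as a function of $Y^{t-d}$. An *ensemble* is a family of strategies with a random index $W$, chosen before transmission. Ensembles induce exactly the causally conditioned PMFs $p(x^n\|y^{n-d})$. Since $H(Y_t\mid W,Y^{t-1})=H(Y_t\mid X^t,Y^{t-1})$, we have

$$I(X^n\to Y^n)=I(W;Y^n).$$

We call this the *information* of the ensemble. Any private randomness of the encoder may be included in $W$. The information of a mixture of ensembles is at least the average of their informations.

### B. A continuity bound

**Lemma 1.** Let $P,P'$ be two laws of a pair $(W,Y)$ whose total variation distance is at most $\beta\le1/2$. Suppose that, for some probability measure $\nu$, the density $L$ of $P$ with respect to $P_W\otimes\nu$ satisfies $\int L^2\,d(P_W\otimes\nu)\le A$. Then

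$$I_P(W;Y)\le I_{P'}(W;Y)+\beta\log(A/\beta^2)+2h_b(\beta).$$

*Proof.* Write $P=(1-\beta)P_0+\beta P_1$ and $P'=(1-\beta)P_0+\beta P_2$. Conditioning on the component of a mixture changes the mutual information by at most $h_b(\beta)$. Therefore

$$I_P\le(1-\beta)I_{P_0}+\beta I_{P_1}+h_b(\beta),\qquad I_{P'}\ge(1-\beta)I_{P_0}-h_b(\beta).$$

Since $P_1\le P/\beta$, Jensen's inequality gives $I_{P_1}\le D(P_1\|P_W\otimes\nu)\le\log(A/\beta^2)$. ∎

In particular, the loss is $O(1)$ when $\log A=O(T^3)$ and $\beta=O(T^{-3})$ as $T\to\infty$.

## III. Description of the Limit

The limit involves two time scales. Over $O(\tau)$ uses, the composition moves by $O(M^{-1/3})$ and the channel is approximately Gaussian. Over $O(M)$ uses, the composition can travel across $\Delta$.

### A. The fast scale

For a gain vector $g\in[0,\infty)^K$, consider the channel

$$dZ_t=\theta_t\,dt+dB_t,\qquad \theta_t=g\,u_t,\qquad u_t=\int_0^t x_s\,ds,\qquad x_t\in\Delta,\tag{3}$$

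on $[0,T]$, where $B$ is a standard Brownian motion in $\mathbb R^K$.

A strategy with delay $\delta\in[0,\infty]$ is a progressively measurable rule that determines $x_t$ from $(Z_s)_{s\le t-\delta}$. Its output law is defined by the Girsanov density

$$\exp\Big(\int\theta\cdot dZ-\frac12\int|\theta|^2dt\Big)$$

with respect to Wiener measure. This density has second moment at most $e^{|g|^2T^3}$. The divergence between the laws given by two bounded drift rules $\theta,\theta'$ is $\frac12\mathbb E\int|\theta-\theta'|^2dt$, with the expectation taken under the first law.

The *mean input* of an ensemble is $\mathbb E u_T/T$. Let $f_T^\delta(g,q)$ be the supremum of $I(W;Z)$ over ensembles with delay $\delta$ and mean input $q$. If $q_i=0$, then color $i$ is never used and the value of $g_i$ is irrelevant.

**Lemma 2.** For each $\delta\in[0,\infty]$, the limit

$$F_\delta(g,q)=\lim_{T\to\infty}\frac1T f_T^\delta(g,q)$$

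exists, uniformly on compact subsets of $[0,\infty)^K\times\Delta$. It is finite, continuous, concave in $q$ and nondecreasing in $g$. Moreover,

$$|f_T^\delta(g,q)-TF_\delta(g,q)|\le C_{g,q}\log T\qquad(T\ge2),\tag{4}$$

where $C_{g,q}$ does not depend on $\delta$.

The proof is given in Appendix A.

### B. The slow scale

By (2), a mean input $q$ moves the composition according to $\dot p=q-p$, with time measured in units of $M$. We call a probability measure $\mu$ on $\Delta\times\Delta$ *closed* if

$$\int\nabla\psi(p)\cdot(q-p)\,d\mu(p,q)=0\qquad\text{for all }\psi\in C^1(\mathbb R^K).$$

The set $\mathcal M$ of closed measures is weakly compact. Taking $\psi$ to depend on one coordinate shows that

$$\mathbb E_\mu[q_i\mid p_i]=p_i.\tag{5}$$

In particular, $q_i=0$ almost everywhere on $\{p_i=0\}$.

Put $g_i(p)=p_i^{-1/2}$ if $p_i>0$, and $g_i(p)=0$ otherwise. We define

$$\Gamma(\delta)=\sup_{\mu\in\mathcal M}\int F_\delta(g(p),q)\,d\mu(p,q).\tag{6}$$

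We record a special case and two properties.

1. *Two colors.* For $K=2$, (5) and concavity give $\Gamma(\delta)=\sup_pF_\delta(g(p),p)$. For $K\ge3$, formula (6) also allows the composition to circulate.

2. *Positivity.* Let $p$ be uniform, and take two different inputs on $[0,1]$ with integral $p$. Choosing between them independently in each unit interval gives a positive rate. The point mass at $(p,p)$ is closed, so $\Gamma(\infty)>0$.

3. *Bounded gains.* For $0<\eta<1/K$, put
$$\tilde p=(1-K\eta)p+\eta\mathbf 1,\qquad g^\eta(p)=\frac{1-K\eta}{\sqrt{\tilde p}}.$$
Let $\Gamma^\eta(\delta)<\infty$ be given by (6) with $g^\eta$ in place of $g$. As $\eta\downarrow0$, the gain $g^\eta(p)$ increases to $g(p)$ on the support of $p$. Lemma 2 and monotone convergence give
$$\Gamma(\delta)=\sup_\eta\Gamma^\eta(\delta).\tag{7}$$

## IV. Derivation of the Limit

Throughout this section, $d=d_M$ and $d_M/\tau\to\delta\in[0,\infty]$. Lemma 3 shows that a little extra output noise costs little information. Lemmas 4 and 5 compare a block of the noisy channel with (3). Lemmas 6 and 7 assemble the blocks into upper and lower bounds, and Theorem 1 combines them.

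Let $\tilde Y_t$ be obtained by replacing $Y_t$, independently with probability $K\eta$, by a uniform color. Its law given the past is $\tilde P_t$.

We may also generate the pair in the opposite order. First draw $\tilde Y_t$ from $\tilde P_t$. Then compute $Y_t$ from $(\tilde Y_t,P_t,U_t)$, where the $U_t$ are independent uniform variables. With $W'=(W,U_1,U_2,\dots)$, the input $X_t$ is a function of $(W',\tilde Y^{t-d})$, and $P_t$ is a function of $(W',\tilde Y^{t-1})$.

**Lemma 3.** For every $\epsilon\in(0,1)$ there is an $\eta>0$ such that, for all large $M$ and every ensemble,

$$I(W;Y^n)\le(1+\epsilon)I(W';\tilde Y^n)+C\epsilon\,n/\tau+O_M(1).$$

Here $C$ depends only on $K$, and the last term is independent of $n$ and of the ensemble.

The proof is given in Appendix B.

Now fix $\eta$, on which constants may depend, and consider blocks of $N=\lfloor T\tau\rfloor$ uses. The *linear channel at $p\in\Delta$* draws its output at time $t\le N$ from

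$$\tilde p+(1-K\eta)M^{-1/3}\sigma_t,\qquad\sigma_t=\frac1\tau\sum_{s\le t}(X_s-p).\tag{8}$$

For fixed $T$ and large $M$, this is a probability vector whose entries are at least $\eta/2$.

**Lemma 4.** Consider a block of the trapdoor channel, numbered $1,\dots,N$, with $|P_1-p|\le T^{-4}M^{-1/3}$. Suppose that $X_t$ is a function of $(W,\tilde Y^{t-d})$, and that $\tilde Y_t$ has law $\tilde P_t$ given $(W,\tilde Y^{t-1},P_t)$. For large $M$, the law of $(W,\tilde Y^N)$ is within $O(T^{-3})$ in total variation of the law that the same ensemble produces on (8).

*Proof.* By (2),

$$P_t-p-M^{-1/3}\sigma_t=(P_1-p)-\frac{X_1-p}{M}-\frac1M\sum_{s<t}(Y_s-P_s)-\frac1M\sum_{s<t}(P_s-p).$$

The first sum is a martingale, and $|P_s-p|=O(TM^{-1/3})$. For fixed $T$, the last three terms are therefore $O(M^{-2/3})$ in $L^2$. So the left side has mean square at most $(T^{-8}+o(1))/\tau$.

We bound the divergence at each step by the $\chi^2$ divergence, and use the chain rule and convexity. The total divergence is $O(T^{-7})$, and Pinsker's inequality finishes the proof. ∎

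In both channels, each output law has $\chi^2$ divergence $O(T^2/\tau)$ from $\tilde p$. Hence Lemma 1 applies to either one with $\nu=\tilde p^{\otimes N}$ and $\log A=O(T^3)$. In the setting of Lemma 4, the two informations thus differ by $O(1)$, and the two mean inputs differ by $O(T^{-3})$.

**Lemma 5.** Fix $T$. Consider (8) with delay $d_M$, and (3) with gain $g^\eta(p)$ and delay $\delta$. For every ensemble on either channel, there is an ensemble on the other whose information is smaller by at most $o(1)$ and whose mean input differs by $o(1)$. The errors are uniform in $p$ and in the ensemble as $M\to\infty$.

*Proof.* Write $g=g^\eta(p)$, and subtract the known drift $gpt$ from (3). Call $u_t-pt$ and $\sigma_t$ the *levels* of the two channels. Measure discrete time in units of $\tau$, and divide $[0,T]$ into pieces of length $h$.

Suppose first that the level has a constant value $a$ during a piece. The color counts are then sufficient for $a$ in the discrete piece, and the total increment is sufficient in the Gaussian piece. Center the counts by their mean at $a=0$, divide them by $M^{1/3}\sqrt{\tilde p}$, and spread the result uniformly over its lattice cell.

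By the multinomial local limit theorem, this vector approaches, in total variation, the Gaussian law with mean $hga$ and covariance $hI$ on the hyperplane orthogonal to $\sqrt{\tilde p}$. The convergence is uniform in $p$ and in bounded $a$, because $\tilde p_i\ge\eta$. The component of the Gaussian piece along $\sqrt{\tilde p}$ does not depend on $a$. Consequently, there are randomized maps in both directions, not depending on $a$, that convert one kind of piece into the other with error $o(1)$ in total variation.

Given an ensemble on one channel, we simulate it on the other. The new encoder converts each completed output piece, using private randomness $V$, and feeds the converted pieces to the original strategy. Let $\bar x_j$ be the average input that this strategy prescribes for piece $j$. In piece $j>3$, the new encoder sends an input with average $\bar x_{j-3}$, rounded if necessary. In the first three pieces it sends any fixed input.

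This respects the delay. If the original delay is $\delta_1$, then $\bar x_{j-3}$ depends only on pieces that end by time $(j-2)h-\delta_1+o(1)$. For finite $\delta$, the two delays eventually differ by less than $h/2$, so these pieces are available at time $(j-1)h$. For $\delta=\infty$, neither channel has feedback within the block once $d_M>N$.

In both the original and the simulating system, the level during piece $j$ is within $O(h)+o(1)$ of

$$a_j=h\sum_{i<j}(\bar x_i-p).$$

This vector is determined by $W$ and the earlier original or converted pieces. Replacing the level by $a_j$ changes each law by a divergence of $O(h^2)+o(1)$. After this replacement, the conversion estimate applies to each piece in turn.

It follows that the laws of $(W,\text{original output})$ and $(W,\text{converted output})$ are within $O(h)+o(1)$ in total variation. The mean inputs are also within $O(h)+o(1)$. Finally,

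$$I(W,V;\text{actual output})\ge I(W;\text{converted output}).$$

Apply Lemma 1, and let $M\to\infty$ and then $h\to0$. ∎

For the next two lemmas, put $\Phi(p,q)=F_\delta(g^\eta(p),q)$. This function is uniformly continuous on $\Delta\times\Delta$. We write $o_T(1)$ for errors that vanish when first $M\to\infty$ and then $T\to\infty$.

Partition $\Delta$ by a grid of cubes of diameter $\frac12T^{-4}M^{-1/3}$, and choose a point of $\Delta$ in each part as its *label*. A vector that moves by $O(N/M)$ during a block has only $T^{O(1)}$ possible next labels. Revealing its label at the start of each block therefore costs $O(\log T)$ nats per block.

**Lemma 6.** With the supremum taken over ensembles with delay $d_M$,

$$\limsup_{M\to\infty}\ \limsup_{n\to\infty}\ \frac\tau n\sup I(W';\tilde Y^n)\le\Gamma^\eta(\delta).$$

*Proof.* We may take $n=JN$. Let $\hat p_j$ be the label of $P_{jN+1}$, and let $\mathcal F_j$ be generated by $\tilde Y^{jN}$ and $\hat p_0,\dots,\hat p_j$. Let $q_j$ be the mean input of block $j$ given $\mathcal F_j$.

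Given $\mathcal F_j$, block $j$ satisfies the hypotheses of Lemma 4 with index $W'$. By Lemmas 1, 2, 4 and 5, its conditional information is at most $T(\Phi(\hat p_j,q_j)+o_T(1))$. Revealing the labels and using the chain rule gives

$$\frac\tau nI(W';\tilde Y^n)\le\int\Phi\,d\mu_{M,n}+o_T(1),$$

where $\mu_{M,n}$ is the average over $j$ of the law of $(\hat p_j,q_j)$.

For $\psi\in C^1$, equation (2) gives

$$\mathbb E\big[\psi(P_{(j+1)N+1})-\psi(P_{jN+1})\big]=\frac NM\Big(\mathbb E\big[\nabla\psi(\hat p_j)\cdot(q_j-\hat p_j)\big]+o(1)\Big),$$

uniformly in $j$ as $M\to\infty$. The left side telescopes. Hence every weak limit of $\mu_{M,n}$, as $n\to\infty$ and then $M\to\infty$, is closed. Letting $T\to\infty$ proves the lemma. ∎

For the lower bound we use the following case of the superposition principle [13, Theorem 8.2.1]. Let $\pi$ be a probability measure on $\mathbb R^K$, and let $v$ be a bounded Borel vector field with $\int\nabla\psi\cdot v\,d\pi=0$ for all smooth compactly supported $\psi$. Then on any finite time interval there is a random absolutely continuous solution of $\dot p=v(p)$ whose law at every time is $\pi$.

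**Lemma 7.** For every $\eta$, we have $\liminf_{M\to\infty}\tau\,\mathsf C(M,d_M)\ge\Gamma^\eta(\delta)$.

*Proof.* Fix $\mu\in\mathcal M$ and $\epsilon>0$. Apply the superposition principle to the first marginal of $\mu$ and to $v(p)=\mathbb E_\mu[q\mid p]-p$. By concavity in $q$, every finite interval carries a solution of $\dot p=q(t)-p$ along which $\Phi$ has average at least $\int\Phi\,d\mu$.

Take a long interval, approximate $q(t)$ in $L^1$ by a step function, and repeat it periodically. Two solutions with the same control approach each other like $e^{-t}$. We thus obtain a periodic control for which, from every initial point, the long-run average of $\Phi$ is at least $\int\Phi\,d\mu-\epsilon$.

The encoder estimates the composition from its own inputs by

$$\rho_t=(1-1/M)\rho_{t-1}+X_t/M,\qquad\rho_0=s_0/(M-1).$$

Then $\rho_1=P_1$, and

$$P_{t+1}-\rho_{t+1}=(1-1/M)(P_t-\rho_t)-(Y_t-P_t)/M.$$

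It follows that $\mathbb E|P_t-\rho_t|^2\le1/M$ for every strategy.

Put $\kappa=N/M$. Let $q_j$ be the average of the control over $[j\kappa,(j+1)\kappa]$, and let $\hat p_j$ be the label of $\rho_{jN}$. By Lemmas 2 and 5, the linear channel at $\hat p_j$ has an ensemble with mean input $q_j+o(1)$ and information at least $T(\Phi(\hat p_j,q_j)-o_T(1))$.

The encoder uses this ensemble in block $j$, selecting its strategy by a fresh random seed $W_j$. It generates the noise that turns $Y$ into $\tilde Y$ itself. Including that noise in the index shows that the directed information is at least $I((W_j)_j;\tilde Y^n)$.

Since $M^{-1/2}=o(M^{-1/3})$, the hypothesis of Lemma 4 holds at $\hat p_j$ outside an event of probability $o(1)$ determined by the past. This has two consequences.

First, the conditional law of $W_j$ and the outputs of block $j$, given the past, is then within $O(T^{-3})$ of its law on the linear channel. By averaging, the same is true with probability $1-o(1)$ given only $\tilde Y^{jN}$ and $\hat p_0,\dots,\hat p_j$. Lemma 1 and the chain rule, with the entropy of the labels subtracted, give

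$$I((W_j)_j;\tilde Y^{JN})\ge T\sum_{j<J}\big(\mathbb E\,\Phi(\hat p_j,q_j)-o_T(1)\big).\tag{9}$$

Second, let $\bar X_j$ be the average input in block $j$. Then $\bar X_j-q_j$ is a bounded martingale difference plus a term of expected norm $o_T(1)$. Let $p(\cdot)$ solve the differential equation from $\rho_0$. The error $E_j=\rho_{jN}-p(j\kappa)$ satisfies

$$E_{j+1}=(1-\kappa)E_j+\kappa(\bar X_j-q_j)+O(\kappa^2).$$

Therefore $\sup_j\mathbb E|E_j|=O(\sqrt\kappa)+o_T(1)$.

We may now replace $\hat p_j$ by $p(j\kappa)$ in (9). The rate, multiplied by $\tau$, is at least $\int\Phi\,d\mu-\epsilon-o_T(1)$. Since $\mu$ and $\epsilon$ were arbitrary, the lemma follows. ∎

**Theorem 1.** Fix $K\ge2$. If $d_M/M^{2/3}\to\delta\in[0,\infty]$, then

$$\lim_{M\to\infty}M^{2/3}\,\mathsf C(M,d_M)=\Gamma(\delta).$$

The function $\Gamma$ is finite, positive, nonincreasing and continuous on $[0,\infty]$.

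*Proof.* Lemma 7 and (7) show that the lower limit is at least $\Gamma(\delta)$. By Lemmas 3 and 6, for every $\epsilon$ there is an $\eta$ for which the upper limit is at most $(1+\epsilon)\Gamma^\eta(\delta)+C\epsilon$. This proves both finiteness and convergence. Positivity was shown in Section III, and monotonicity follows from the definition.

Let $\delta_j\to\delta$. Choose increasing $M_j$ and delays $d_j$ such that $d_j/M_j^{2/3}\to\delta$ and

$$|M_j^{2/3}\mathsf C(M_j,d_j)-\Gamma(\delta_j)|<1/j.$$

The convergence just proved also holds along subsequences, so $\Gamma(\delta_j)\to\Gamma(\delta)$. ∎

## V. The Gain from Delayed Feedback

We now prove that $\Gamma(\delta)>\Gamma(\infty)$ for every finite $\delta$. Lemma 8 reduces the problem to a fixed pair $(g,q)$. Lemma 9 finds many time windows in which a nearly optimal input can be rearranged. Lemma 10 constructs a profitable reaction to noise in each of them, and Lemma 11 adds up the profits.

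We need one elementary bound for ensembles without feedback. For $\alpha>0$ and $T$ a multiple of $\alpha$, define the binary digits

$$\beta^i_k=\lfloor u_i(k\alpha)/\alpha\rfloor-\lfloor u_i((k-1)\alpha)/\alpha\rfloor,\qquad1\le k\le T/\alpha.$$

The word $\beta^i$ determines $u_i$ to within $2\alpha$ at all times. Conditioning on these words and using the divergence formula for (3) gives

$$I(\theta;Z)\le\sum_{i:\,g_i>0}H(\beta^i)+2\alpha^2|g|^2T.\tag{10}$$

**Lemma 8.** The supremum in (6) is attained when $\delta=\infty$.

*Proof.* The functionals $\mu\mapsto\int F_\infty(g^\eta(p),q)\,d\mu$ are continuous on the compact set $\mathcal M$. It suffices to show that they converge uniformly as $\eta\to0$.

Fix $\gamma>0$, and let $g^+(p)$ be $g(p)$ with the coordinates having $p_i<\gamma$ set to zero. Without feedback, the coordinates of $Z$ are independent given the input. Hence

$$F_\infty(g(p),q)\le F_\infty(g^+(p),q)+\sum_{i:\,0<p_i<\gamma}F_\infty(p_i^{-1/2}e_i,q).$$

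The gain $g^+$ is bounded. By uniform continuity and monotonicity, the first term is at most $F_\infty(g^\eta(p),q)+o(1)$, uniformly as $\eta\to0$.

The expected fraction of ones in $\beta^i$ tends to $q_i$. So (10), with $\alpha=p_i^{2/3}$, bounds the $i$th term of the sum by $h_b(q_i)p_i^{-2/3}+2p_i^{1/3}$. By (5) and Jensen's inequality, the integral of the sum is at most

$$K\sup_{0<s<\gamma}\big(h_b(s)s^{-2/3}+2s^{1/3}\big).$$

This bound is independent of $\mu$ and tends to zero with $\gamma$. ∎

### A. Windows in which the input can be rearranged

Fix $(g,q)$ with $F:=F_\infty(g,q)>0$ and with $g_i>0$ whenever $q_i>0$. We discard the colors with $q_i=0$. Until the end of Lemma 11, the constants $c,C>0$ depend only on $(g,q)$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$.

Choose $\alpha>0$ and then $\zeta\in(0,1/12]$ so that

$$2\alpha^2|g|^2\le F/8,\qquad Kh_b(6\zeta)/\alpha\le F/8.$$

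Given $\delta<\infty$, let $\ell$ be a multiple of $\alpha$ between $C_0(1+\delta)$ and $2C_0(1+\delta)$, where $C_0$ is a sufficiently large constant. Put $a=\zeta\ell$, so that $a\ge2\delta$. Divide $[0,T]$, with $T=m\ell$, into $m$ *windows* of length $\ell$.

By (4), there is an ensemble without feedback, with mean input $q$, whose information $I$ satisfies

$$I\ge TF-C\log T,\qquad TF/2\le I\le CT.\tag{11}$$

We may assume that it has finitely many paths $\theta$. To see this, partition the compact convex set of paths into finitely many small sets and replace $\theta$ by its conditional mean. This preserves the mean input, and Lemma 1 controls the loss.

Let $P_v$ be the output law for a deterministic drift $v$, and let $Q=\mathbb EP_\theta$. Write $Z_{(k)}$ for the increments of $Z$ in window $k$, and $Z_{(-k)}$ for the increments in all other windows. Let $D_k(\theta)$ be the conditional divergence between $P_\theta$ and $Q$ of $Z_{(k)}$ given $Z_{(-k)}$, averaged under $P_\theta$.

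For a given path, window and color $j$, measure time from the start of the window. Define $t_1<t_2<t_3<t_4$ as the earliest times with

$$\int_0^{t_1}x_j=2a,\qquad t_2=t_1+a,\qquad\int_{t_2}^{t_3}(1-x_j)=a,\qquad\int_{t_3}^{t_4}x_j=a.$$

The window is *good* if, for some $j$, these times exist within it. It is *usable* if it is good and $D_k(\theta)\le C_1\ell$.

**Lemma 9.** For a suitable constant $C_1$, the expected number of usable windows is at least $cm$. Neither $c$ nor $C_1$ depends on $C_0$, once $C_0$ is large.

*Proof.* In a window that is not good, each $x_j$ is within $5a$ in $L^1$ of the indicator of an interval. This interval is $[t_1,t_3]$, with missing times replaced by $\ell$.

The corresponding part of $\beta^j$ is then within Hamming distance $5a/\alpha+5\le6\zeta\ell/\alpha$ of a word with at most one run of ones. The number of such words is at most

$$(\ell/\alpha+1)^2\exp\big((\ell/\alpha)h_b(6\zeta)\big).$$

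Let $\gamma$ be the expected fraction of good windows. We describe each window by stating whether it is good and then giving its digits. By (10) and (11),

$$\frac F2\le\frac F8+\frac F8+O\Big(\frac{\log\ell}{\ell}\Big)+\frac{\gamma K\log2}{\alpha}.$$

Thus $\gamma$ is bounded below by a positive constant.

The windows are independent given $\theta$, so

$$\sum_k\mathbb ED_k(\theta)=\sum_kI(\theta;Z_{(k)}\mid Z_{(-k)})\le\sum_kI(\theta;Z_{(k)}\mid Z_{(1)},\dots,Z_{(k-1)})=I\le Cm\ell.$$

By Markov's inequality, the expected fraction of windows with $D_k(\theta)>C_1\ell$ is at most $C/C_1$. Taking $C_1$ large proves the lemma. ∎

### B. The gain in one window

Fix a path $\theta$ and a usable window $k$. For $v\in L^2$ supported in this window, put

$$R(v)=D(P_{\theta+v}\|Q)-D(P_\theta\|Q).$$

A *rearrangement* is a change of drift $b(t)=g\int_0^t(x'-x)$, where $x'$ takes values in $\Delta$ and has the same integral as $x$ over the window. It leaves the drift outside the window unchanged.

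In the next lemma, $\omega$ is the burst of noise and $b$ is the encoder's reaction to it.

**Lemma 10.** There are a function $\omega$ supported in the window and a rearrangement $b$ such that

$$R(\omega+b)-R(\omega)\ge1,\qquad\|\omega\|^2+\|b\|^2\le C\ell^3.$$

Either $\omega=0$, or $\omega$ vanishes after $t_2$ and $b$ vanishes before $t_2+\delta$.

*Proof.* We begin with two inequalities for $R$. The logarithm of the density of $Q$ with respect to Wiener measure is the logarithm of a sum of exponentials of affine functions of $Z$. Hence $R(v)-\frac12\|v\|^2$ is concave. On the window,

$$\nabla R(v)=\theta+v-\xi_v,$$

where $\xi_v$ is the posterior mean path, averaged under $P_{\theta+v}$. As an average of paths of the ensemble, $\xi_v$ has slope in $[0,g_i]$ in each coordinate $i$. Concavity gives

$$R(v')\le R(v)+\langle\nabla R(v),v'-v\rangle+\tfrac12\|v'-v\|^2.\tag{12}$$

The law of $Z_{(-k)}$ does not depend on $v$, so the chain rule gives $R\ge-D_k(\theta)\ge-C_1\ell$. Taking $v'=v-\nabla R(v)$ in (12), we obtain

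$$\tfrac12\|\nabla R(v)\|^2\le R(v)+C_1\ell.\tag{13}$$

Let $j$ be a color for which the window is good. We define two rearrangements.

The first, $z$, sends only color $j$ during $[t_1,t_3]$. The other colors that it displaces form a vector $w$ with $|w|_1\le2a$. They are sent earlier, by using the input $x+\frac{x_j}{2a}(w-|w|_1e_j)$ on $[0,t_1]$.

The second, $b$, sends only color $j$ during $[t_2+\delta,t_3]$. Its displaced vector $w'$ has $|w'|_1\le a$. It is sent later, by using the input $x+\frac{x_j}{a}(w'-|w'|_1e_j)$ on $[t_3,t_4]$.

Both have squared norm at most $C\ell^3$. If $R(z)\ge1$, the pair $(0,z)$ proves the lemma. Assume from now on that $R(z)<1$. Define

$$r(t)=\begin{cases}a^{-1}\int_{t_2}^{t_3}z(s)\,ds,&t_1\le t\le t_2,\\ -z(t),&t_2<t\le t_3,\\ 0,&\text{otherwise},\end{cases}\qquad\omega=z+r.$$

Then $\int r=0$ and $\|r\|^2\le C\ell^3$, and $\omega$ vanishes after $t_2$.

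On $[t_2,t_3]$ we have $z(t)=g\int_t^{t_3}(x-e_j)$. Thus $r_j$ is nonpositive before $t_2$ and nonnegative after it, and the other coordinates of $r$ have the opposite signs.

On $[t_1,t_3]$, the path $\theta+z$ has the largest possible slope in coordinate $j$ and the smallest possible slope in the others. So $\xi_v-\theta-z$ is nonincreasing there in coordinate $j$ and nondecreasing in the others. Subtracting its value at $t_2$ and using $\int r=0$ gives

$$\langle r,\xi_v-\theta-z\rangle\le0\qquad\text{for every }v.\tag{14}$$

Next, put $s(t)=\int_{t_2}^t(1-x_j)$. On $[t_2,t_3]$ we have $r_j=g_j(a-s)$ and $b_j\ge g_j(s-\delta)_+$. For $i\ne j$, both $r_i$ and $b_i$ are nonpositive there. Since $0\le\dot s\le1$,

$$\langle r,b\rangle\ge g_j^2\int_\delta^a(a-s)(s-\delta)\,ds=\frac{g_j^2(a-\delta)^3}{6}\ge c\ell^3.\tag{15}$$

We can now compare the two values of $R$. By (13), $\|\nabla R(z)\|\le C\sqrt\ell$. Then (12) gives

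$$R(\omega)\le\tfrac12\|r\|^2+C\ell^2.$$

On the other hand, (14) gives $\langle r,\nabla R(\omega+b)\rangle\ge\|r\|^2+\langle r,b\rangle$. Using (13) and the inequality $\frac12\|y\|^2\ge\langle r,y\rangle-\frac12\|r\|^2$, we get

$$R(\omega+b)\ge\tfrac12\|r\|^2+\langle r,b\rangle-C_1\ell.$$

By (15), the difference is at least $c\ell^3-C\ell^2$. This exceeds $1$ when $C_0$ is large. ∎

### C. Adding up the gains

Reacting in every window could change the output law substantially. We therefore react in only about $m^{1/3}$ of the $m$ windows. This is enough, because the loss in (4) is only logarithmic.

**Lemma 11.** For $(g,q)$ as above and every $\delta\in[0,\infty)$,

$$F_\delta(g,q)-F_\infty(g,q)\ge e^{-C(1+\delta)^3}.$$

*Proof.* Put $\epsilon=m^{-2/3}$. Below, $A$ denotes quantities bounded by $e^{C\ell^3}$, and $m$ is large compared with them.

For a fixed $\theta$, let $\Lambda_v=dP_{\theta+v}/dP_\theta$. In each usable window $k$, take $(\omega_k,b_k)$ from Lemma 10 and put

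$$\lambda_k=\min(\Lambda_{\omega_k},1/\epsilon).$$

The new encoder first chooses $\theta$ as before. In each usable window it applies the rearrangement $b_k$ with probability $\epsilon\lambda_k$, using an independent uniform variable. Let $W$ consist of $\theta$ and these variables.

The value of $\lambda_k$ depends only on the output increments on the support of $\omega_k$. By Lemma 10, this is therefore an ensemble with delay $\delta$. Its mean input is still $q$.

Given $\theta$, the new output law has density

$$L=\prod_k(1+\epsilon V_k),\qquad V_k=\lambda_k(\Lambda_{b_k}-1),$$

with respect to $P_\theta$. Write $\mathbb E_\theta$ for expectation under $P_\theta$. Under this law the $V_k$ are independent, with mean zero and variance at most $A$. When $A\epsilon^2m\le1$, orthogonality gives

$$\log\mathbb E_\theta L^2\le A\epsilon^2m,\qquad\Big(\mathbb E_\theta\big(L-1-\epsilon\textstyle\sum_kV_k\big)^2\Big)^{1/2}\le A\epsilon^2m.\tag{16}$$

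Let $\iota=\log(dP_\theta/dQ)$, and let $Q'$ be the new output law. Splitting $\log(dP_W/dQ)$ into $\iota+\log(dP_W/dP_\theta)$ gives the identity

$$I(W;Z)=\mathbb E\Big[\mathbb E_\theta(L\iota)+\frac\epsilon2\sum_k\|b_k\|^2\,\mathbb E_\theta\lambda_k\Big]-D(Q'\|Q),\tag{17}$$

where the outer expectation is over $\theta$. By convexity and (16), $D(Q'\|Q)\le A\epsilon^2m$.

Let $\varsigma(\theta)$ be the standard deviation of $\iota$ under $P_\theta$. The gradient of $\iota$ with respect to the noise is $\theta-\hat\theta(Z)$, where $\hat\theta$ is the posterior mean in the original ensemble. The Gaussian Poincaré inequality therefore gives

$$\mathbb E\,\varsigma(\theta)^2\le\mathbb E\|\theta-\hat\theta(Z)\|^2\le2I\le Cm\ell.\tag{18}$$

The middle inequality follows from the identity $I=\frac12\int_0^1\mathrm{mmse}(s)\,ds$ of [14]. Here $\mathrm{mmse}(s)$ is the minimum mean square error when the drift is $\sqrt s\,\theta$, and it is nonincreasing in $s$. The ensemble is finite, so both results are used in finite dimension.

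We have $D(P_{\theta+v}\|Q)=\mathbb E_\theta(\Lambda_v\iota)+\frac12\|v\|^2$. Since $\omega_k$ and $b_k$ have disjoint supports,

$$\mathbb E_\theta\big[\Lambda_{\omega_k}(\Lambda_{b_k}-1)\iota\big]+\tfrac12\|b_k\|^2\,\mathbb E_\theta\Lambda_{\omega_k}=R(\omega_k+b_k)-R(\omega_k)\ge1.$$

Also $0\le\Lambda_{\omega_k}-\lambda_k\le\epsilon\Lambda_{\omega_k}^2$. Centering $\iota$ and using the Cauchy–Schwarz inequality, we may replace $\Lambda_{\omega_k}$ by $\lambda_k$ to obtain

$$\mathbb E_\theta(V_k\iota)+\tfrac12\|b_k\|^2\,\mathbb E_\theta\lambda_k\ge1-A\epsilon(1+\varsigma(\theta)).$$

The remainder $L-1-\epsilon\sum_kV_k$ has mean zero. By (16), it contributes at most $A\epsilon^2m\,\varsigma(\theta)$ in absolute value to $\mathbb E_\theta(L\iota)$. We insert these estimates in (17), and use Lemma 9 and (18). The result is

$$I(W;Z)\ge I+c\epsilon m-A\epsilon^2m^{3/2}=I+cm^{1/3}-Am^{1/6}.$$

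By (4) and (11),

$$T\big(F_\delta(g,q)-F\big)\ge cm^{1/3}-Am^{1/6}-C\log(m\ell).$$

Choose $m=\lceil e^{C_2\ell^3}\rceil$ with $C_2$ large. The right side is then at least $1$, while $T=m\ell\le e^{C(1+\delta)^3}$. ∎

We can now prove the main results.

**Theorem 2.** For every $K\ge2$ there is a constant $c_K<\infty$ such that

$$\Gamma(\delta)-\Gamma(\infty)\ge e^{-c_K(1+\delta)^3}\qquad\text{for all }\delta\in[0,\infty).$$

*Proof.* Let $\mu$ attain $\Gamma(\infty)$, as in Lemma 8. Since $\Gamma(\infty)>0$, we have $F_\infty(g(p),q)>0$ on a set of positive measure. By (5), Lemma 11 applies at almost every point of this set. Hence there are a constant $C$ and a set $E$ with $\mu(E)>0$ on which its conclusion holds with this $C$ for all $\delta$. Since $F_\delta\ge F_\infty$ everywhere,

$$\Gamma(\delta)\ge\int F_\delta(g(p),q)\,d\mu\ge\Gamma(\infty)+\mu(E)e^{-C(1+\delta)^3}.$$

The factor $\mu(E)$ can be absorbed into the constant. ∎

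**Theorem 3.** Fix $K\ge2$, and let $d_M$ be any sequence of delays. As $M\to\infty$:

1. $\liminf\mathsf C(M,d_M)/\mathsf C(M,\infty)>1$ if and only if $d_M=O(M^{2/3})$.
2. $\mathsf C(M,d_M)/\mathsf C(M,\infty)\to1$ if and only if $d_M/M^{2/3}\to\infty$.
3. If $d_M=o(M^{2/3})$, then $\mathsf C(M,d_M)/\mathsf C(M,1)\to1$.

*Proof.* Every subsequence has a further subsequence along which $d_M/M^{2/3}$ converges to some $\delta\in[0,\infty]$. Along it, the ratio in the first two statements tends to $\Gamma(\delta)/\Gamma(\infty)$ by Theorem 1. By Theorem 2, this limit exceeds one exactly when $\delta$ is finite. The third statement is Theorem 1 with $\delta=0$. ∎

## VI. Conclusions

For a fixed number of colors, feedback improves the leading term of the capacity of a large trapdoor channel precisely when its delay is $O(M^{2/3})$. The relevant scale is the time needed to send one nat, which is much shorter than the time a ball spends in the box.

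We have not evaluated $\Gamma$, and we do not claim that the bound in Theorem 2 gives its true rate of decay. It also remains open whether $\Gamma$ is strictly decreasing, which would give the converse of the third statement of Theorem 3. When $K$ grows with $M$, the results of [5] suggest a critical delay of order $(M/K)^{2/3}$, but our estimates are not uniform in $K$.

## Appendix A. Proof of Lemma 2

Concavity in $q$ follows by mixing ensembles. For monotonicity, let $g'\le g$. The output with gain $g'$ can be simulated as $(g'/g)Z+\sqrt{1-(g'/g)^2}\,B'$, with $0/0=0$. Here $B'$ is an independent Brownian motion, which we include in the index.

We will need to correct small errors in the mean input. Suppose that $q'$ is supported within the support of $q$, and that $|q'-q|\le\beta$. Then $q\ge(1-C_q\beta)q'$ coordinatewise. Mixing an ensemble of mean $q'$ with a suitable constant input therefore gives mean $q$ and retains a fraction $1-C_q\beta$ of the information.

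Let $(g_n,q_n)\to(g,q)$ and $T_n\to\infty$, and put $v_n=f^\delta_{T_n}(g_n,q_n)/T_n$. We claim that, for $T\ge2$,

$$\frac{f_T^\delta(g,q)-C\log T}{T+C}\le\liminf_nv_n\le\limsup_nv_n\le\frac{f_T^\delta(g,q)+C\log T}{T},\tag{19}$$

where $C$ depends only on $(g,q)$. Since $f_T^\delta\le|g|^2T^3$, it suffices to prove this for large $T$.

*The upper bound.* Split a nearly optimal ensemble of length $T_n$ into blocks of length $T$. Reveal $u$ to precision $T^{-4}$ at the start of each block, at a cost of $O(\log T)$ per block.

Condition on the earlier outputs and the revealed values, and subtract the known drift. Each block is then an ensemble with delay $\delta$, with an extra constant drift of size $O(T^{-4})$ that depends on the index. An incomplete last block contributes $O(T^3)$ in total. Mixing over the blocks and the conditioning gives one such ensemble, with mean input $q+o(1)$ and information at least $Tv_n-C\log T-o(1)$.

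Now remove the extra drift, replace $g_n$ by $g$, and replace every color outside the support of $q$ by one inside it. The expected amount of replaced input tends to zero. The divergence between the old and new laws is thus $O(T^{-7})+o(1)$.

By Pinsker's inequality and Lemma 1, the information falls by $O(1)$, and the mean input is $q+O(T^{-3})$. Correcting the mean costs a further $O(1)$. This proves the last inequality in (19).

*The lower bound.* Lemma 1 and correction of the mean give $f_T^\delta(g_n,q)\ge f_T^\delta(g,q)-o(1)$ for fixed $T$. Take a nearly optimal ensemble for $(g_n,q)$. Append an interval of length $T_0\le C$, where $T+T_0$ is an integer and $T_0q_i\ge1$ on the support of $q$.

Round $u_T+T_0q$ randomly to an integer vector, preserving its sum and its expectation and changing each coordinate by less than one. The encoder can reach this vector during the appended interval, and the mean input remains $q$.

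Concatenate independent copies of this block. Each copy subtracts its starting drift from the feedback. Revealing the integer starting values to the receiver costs $O(\log T)$ per block. Fill any remaining time with the constant input $q$. This gives the first inequality in (19) with $q$ in place of $q_n$. Since $q_n\ge(1-o(1))q$, mixing with a constant input gives it for $q_n$.

The upper bound in (19) at one fixed $T$ shows that $\limsup v_n$ is bounded independently of $\delta$. The lower bound then gives $f_T^\delta(g,q)=O(T)$. Letting $T\to\infty$ shows that $F_\delta(g,q)$ exists and that $v_n\to F_\delta(g,q)$.

The sequences were arbitrary, so the convergence is uniform on compact sets and the limit is continuous. Finally, (19) gives (4). ∎

## Appendix B. Proof of Lemma 3

Let $h_g(s)=(1+s)\log(1+s)-s\log s$. This is the largest entropy of a nonnegative integer variable with mean $s$. Choose $\gamma\in(0,1/4)$ with $h_g(2\sqrt\gamma)\le\epsilon^2$, and then choose $\eta$ with

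$$\frac{1+2\eta/\gamma}{(1-K\eta)^2}\le1+\epsilon.$$

Divide time into *pieces* of $L=\lceil\epsilon\tau\rceil$ uses, and group them into *periods* of $\lceil M^{1/6}\rceil$ pieces. At a cost of $O_M(1)$, we may assume that $n$ is a large multiple of the period length.

Reveal $P_t$ at the first use of each period. This costs at most $K\log(M+1)$ per period, which is $o(1/\tau)$ per use. Let $Q_t$ be the conditional mean of $P_t$ given $Y^{t-1}$ and the values revealed so far. Then

$$I(W;Y^n)\le\epsilon n/\tau+\sum_{t,i}\mathbb E\,\phi(P_{t,i},Q_{t,i}),$$

where

$$\phi(a,b)=a\log\frac ab-a+b=(a-b)^2\int_0^1\frac{1-s}{b+s(a-b)}\,ds\ge0.$$

A color is *rare* in a period if its fraction starts below $\gamma$, and *common* otherwise. Both $P_t$ and $Q_t$ stay within $o(1)$ of the revealed value during a period.

*Common colors.* For these, $P_{t,i},Q_{t,i}\ge\gamma/2$. The integral formula and the choice of $\eta$ give

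$$\phi(P_{t,i},Q_{t,i})\le(1+\epsilon)\phi(\tilde P_{t,i},\tilde Q_{t,i}).$$

Adding $\tilde Y^{t-1}$ to the conditioning does not change $Q_t$, and a conditional mean minimizes expected divergence. Therefore

$$\sum_t\mathbb ED(\tilde P_t\|\tilde Q_t)\le\sum_t\mathbb ED\big(\tilde P_t\,\big\|\,\mathbb E[\tilde P_t\mid\tilde Y^{t-1}]\big)=I(W';\tilde Y^n).$$

So the common colors contribute at most $(1+\epsilon)I(W';\tilde Y^n)$.

*Rare colors.* Fix a color $i$, and put $y_t=\sqrt{P_{t,i}}$. We first bound the variation of $y$.

A step of the count $MP_{t,i}$ between $k-1$ and $k$ changes $y$ by at most $(kM)^{-1/2}$. A step down from $k$ has probability at most $k/M$, and the number of steps up across this edge exceeds the number down by at most one. If $n_k$ is the expected number of visits to $k$, the expected number of crossings is thus at most $1+2kn_k/M$.

In periods where $i$ is rare, only edges with $k\le2\gamma M$ occur. Summing over the steps of these periods gives

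$$\mathbb E\sum|y_{t+1}-y_t|^2\le\frac{2n}{M^2}+1,\qquad\mathbb E\sum|y_{t+1}-y_t|\le\frac{2\sqrt{2\gamma}\,n}{M}+1.\tag{20}$$

Put $r=\epsilon M^{-1/3}$. In such a period, let $V_l^+$ and $V_l^-$ be the total upward and downward variations of $y$ through the end of piece $l$, with $V_0^\pm=0$. Let $G$ be the list of the integers $\lfloor V_l^\pm/r\rfloor$. In other periods, let $G$ be identically zero.

Altogether these lists have $2n/L$ nonnegative increments. By (20), their average mean is at most $2\sqrt\gamma$ for large $M$ and $n$. Hence

$$\sum_{\text{periods}}H(G)\le\frac{2n}{L}h_g(2\sqrt\gamma)\le2\epsilon n/\tau.\tag{21}$$

For $t$ in piece $l$, define $q_t^G\in(0,1/2]$ by

$$\sqrt{q_t^G}=\min\Big\{2^{-1/2},\ y_{\mathrm{start}}+r\big(\lfloor V_l^+/r\rfloor+1\big)-r\lfloor V_{l-1}^-/r\rfloor\Big\}.$$

If $v_l$ is the variation of $y$ in this piece, then $0\le\sqrt{q_t^G}-y_t\le v_l+2r$. Consequently,

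$$\chi_t^G:=\frac{(P_{t,i}-q_t^G)^2}{q_t^G(1-q_t^G)}\le8(v_l+2r)^2.$$

The Cauchy–Schwarz inequality, (20) and $\tau^3=M^2$ now give

$$\mathbb E\sum_t\chi_t^G\le16L^2\Big(\frac{2n}{M^2}+1\Big)+64r^2n\le C\epsilon^2n/\tau+O_M(1).\tag{22}$$

The list $G$ depends on the future, so $q^G$ is not itself a valid predictor. We use a mixture instead. Condition on the outputs and revealed values available at the start of a period in which $i$ is rare, and let $\pi$ be the conditional law of $G$.

Put $b_t=\mathbf 1\{Y_t=e_i\}$, and write $s[b]=s^b(1-s)^{1-b}$. Define

$$Q^\circ(b)=\sum_\lambda\pi(\lambda)\prod_tq_t^\lambda[b_t],\qquad\Xi_\lambda=\prod_t\frac{P_{t,i}[b_t]}{q_t^\lambda[b_t]\,(1+\chi_t^\lambda)},$$

where $\lambda$ ranges over the possible lists.

For each fixed $\lambda$, every factor of $\Xi_\lambda$ has conditional mean one. Thus $\mathbb E[\pi(G)\Xi_G]\le\sum_\lambda\pi(\lambda)\mathbb E\Xi_\lambda=1$, and Jensen's inequality gives $\mathbb E\log\Xi_G\le H(\pi)$.

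The function $\phi$ is at most the binary divergence, and $Q_{t,i}$ predicts $b_t$ at least as well as $Q^\circ$ does. Summing over the period,

$$\sum_t\mathbb E\,\phi(P_{t,i},Q_{t,i})\le\mathbb E\log\frac{\prod_tP_{t,i}[b_t]}{Q^\circ(b)}\le2H(\pi)+\mathbb E\sum_t\chi_t^G.$$

We average over the conditioning and sum over periods and colors. By (21) and (22), the rare colors contribute at most $C\epsilon n/\tau+O_M(1)$. ∎

## References

[1] D. Blackwell, "Information theory," in *Modern Mathematics for the Engineer: Second Series*, 1961, pp. 183–193.

[2] H. Permuter, P. Cuff, B. Van Roy, and T. Weissman, "Capacity of the trapdoor channel with feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] B. Huleihel, O. Sabag, H. H. Permuter, and V. Kostina, "Capacity of finite-state channels with delayed feedback," arXiv:2303.18008.

[4] I. Naiss and H. Permuter, "Extension of the Blahut-Arimoto algorithm for maximizing directed information," arXiv:1012.5071.

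[5] J. Chen and Y. Sakai, "The asymptotic capacity of the grabbag channel with and without feedback," arXiv:2611.24700.

[6] L. H. Ozarow, A. D. Wyner, and J. Ziv, "Achievable rates for a constrained Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[7] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[8] R. Mañé, "Generic properties and problems of minimizing measures of Lagrangian systems," *Nonlinearity*, vol. 9, 1996.

[9] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.

[10] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[11] J. Massey, "Causality, feedback and directed information," in *Proc. Int. Symp. Information Theory and Its Applications*, 1990.

[12] H. Permuter, T. Weissman, and A. Goldsmith, "Finite state channels with time-invariant deterministic feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

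[13] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
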